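# The Number of Core Weights Needed by the Neural Network with Two Weights on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting argument, a matrix scaling, and a random construction are used to find how many distinct core weights the neural network with two weights needs to approximate every continuous function on $[0,1]^d$. The activation is continuous and nonpolynomial, the parameter $s$ is even, and the number of neurons is unrestricted. If the cores must stay at distance at least $\delta\in(0,1/2)$ from the boundary, the least number is $\gamma(\delta)^d$ up to a factor $O_\delta(d^2)$. The base $\gamma(\delta)\in(1,2)$ is given by an extremal problem on an interval, which we solve for two infinite families of margins. For cores drawn at random from a uniform grid of mesh $1/(2N)$ with $N\ge d$, the threshold is $(4/3)^d$ up to a factor $O(d\log(N+1))$.

## 1. Introduction

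BP networks are built from directions and RBF networks from centers. The neural network with two weights of Wang and Zhao [1] uses both. Its neuron is

$$y=\sigma\Big[\sum_{j=1}^d \operatorname{sign}\big(w_j(x_j-z_j)\big)^s\,|w_j(x_j-z_j)|^p-\theta\Big],\tag{1}$$

where $w$ is the direction weight, $z$ is the core weight, $\theta$ is the threshold, and a summand is zero when $w_j(x_j-z_j)=0$. The choice $s=p=1$ gives BP neurons. The choice $s=0$, $p=2$ with equal $w_j$ gives RBF neurons.

Quan and Zhang [2] estimate the error of operators built from (1) in one variable and leave the role of $s$ for future work. Their cores lie outside the interval of approximation, where the neuron is a BP neuron in the variable $|x-z|^p$. A core inside the domain behaves differently. When $s$ is even it folds the domain, and no choice of $w$ separates mirror points. This leads us to ask: *how many distinct cores does the network need if they must lie well inside the domain?*

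Fixed centers have been studied for RBF networks. Agranovsky and Quinto [3] characterize the sets of centers whose radial functions span a dense subspace of $C(\mathbb R^2)$. Ismayilova and Ismayilov [4] give a sufficient condition and a necessary condition for density on a compact set with finitely many centers, the former through a theorem of Sproston and Strauss [5] on sums of algebras. They also note that, by a theorem of Vitushkin and Henkin [6], finitely many centers never suffice on a cube when $d\ge2$. These results do not give the number of cores needed for (1), and we know of no earlier estimate of it in terms of the distance to the boundary.

In this paper we determine the exponential growth rate of this number for every margin $\delta\in(0,1/2)$ (Theorem 6). We evaluate the rate for $\delta=2^{-L}$ and $\delta=(k-1)/(2k)$, with integers $L,k\ge2$ (Theorem 7). For example, cores confined to $[1/4,3/4]^d$ must number $(4/3)^d$, up to a polynomial factor. We also locate the threshold for random cores on a fine grid (Theorem 9). The main point is that a dimension count on finite product sets, which is clearly necessary for density, already gives the exact growth rate.

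We use the following notation. Unless stated otherwise, $p>0$, $s\ge0$ is an even integer, and $\sigma$ is continuous and not a polynomial. This covers every nonconstant continuous sigmoidal function. Put $I=[0,1]$. A set of cores $Z\subset I^d$ is *universal* if the neurons (1) with $z\in Z$ and arbitrary $w,\theta$ span a dense subspace of $C(I^d)$. For $0<\delta<1/2$, let

$$\kappa(d,\delta)=\min\{\#Z:\ Z\subset[\delta,1-\delta]^d\text{ is universal}\}.\tag{2}$$

Here $\#$ denotes cardinality. We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, and $C$ for absolute constants. For a finite set $B\subset\mathbb R$, $e_t(B)$ is the number of two-element subsets of $B$ with sum $t$.

## 2. Construction and Number of Universal Core Weights

Folding a Borel set $A\subset\mathbb R$ at a point $z$ decreases its measure by

$$\Delta_z(A)=\tfrac12|A\cap(2z-A)|.\tag{3}$$

Define

$$\rho(\delta)=\inf_\nu\ \sup_A\ \frac1{|A|}\int\Delta_z(A)\,d\nu(z),\qquad \gamma(\delta)=\frac1{1-\rho(\delta)}.\tag{4}$$

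Here $\nu$ runs over probability measures on $[\delta,1-\delta]$, and $A$ over Borel subsets of $I$ of positive measure. Clearly $\rho$ is nondecreasing and $\rho\le1/2$. A different extremal problem for (3) is studied by Martin and O'Bryant [7].

Let $V_z$ be the space of continuous functions on $I^d$ that depend only on $(|x_1-z_1|,\dots,|x_d-z_d|)$.

**Lemma 1.** *The closed span of the neurons with core $z$ is $V_z$. Hence $Z$ is universal if and only if $\sum_{z\in Z}V_z$ is dense in $C(I^d)$.*

*Proof.* We follow Leshno et al. [8]. With $u_j=|x_j-z_j|^p$, the neurons are the functions $\sigma(a\cdot u-\theta)$ with $a\in[0,\infty)^d$. They lie in the closed space $V_z$. Their closed span contains $(\sigma*\psi)(a\cdot u-\theta)$ for every $\psi\in C_c^\infty(\mathbb R)$. By one-sided differentiation at $a=0$, it also contains $u^k(\sigma*\psi)^{(|k|)}(-\theta)$ for each multi-index $k$. Since $\sigma$ is not a polynomial, the last factor is nonzero for some $\psi$ and $\theta$. The Weierstrass theorem finishes the proof. $\square$

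Suppose that $z^1,\dots,z^m$ form a universal set, and let $B_1,\dots,B_d\subset I$ be finite and nonempty. The restriction of $V_z$ to $B_1\times\dots\times B_d$ has dimension $\prod_j(\#B_j-e_{2z_j}(B_j))$. The restrictions of $V_{z^1},\dots,V_{z^m}$ must span all functions on this finite set. Therefore

$$\sum_{i=1}^m\prod_{j=1}^d\Big(1-\frac{e_{2z^i_j}(B_j)}{\#B_j}\Big)\ge1.\tag{5}$$

The next lemma supplies good sets $B_j$, by the standard device of Følner sets.

**Lemma 2.** *Let $\nu$ be a finitely supported probability measure on $[\delta,1-\delta]$, and let $\beta<\rho(\delta)$. Then some finite nonempty $B\subset I$ satisfies $\int e_{2z}(B)\,d\nu(z)>\beta\,\#B$.*

*Proof.* Choose $A\subset I$ with $\int\Delta_z(A)\,d\nu>\beta|A|$. The group $H\subset\mathbb R$ generated by the numbers $2z$, $z\in\operatorname{supp}\nu$, has a finite $\mathbb Z$-basis. Let $\Lambda$ consist of the elements of $H$ whose coordinates in this basis lie in $[-R,R]$. For $z\in\operatorname{supp}\nu$ put $\Lambda_z=\Lambda\cap(2z-\Lambda)$. Then $\#\Lambda_z/\#\Lambda\to1$ as $R\to\infty$.

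For $u\notin\frac12H$, the sets $\Lambda+u$ and $\Lambda-u$ are disjoint. Let $B_u$ be the intersection of their union with $A$. Each $\lambda\in\Lambda_z$ with $\lambda+u\in A\cap(2z-A)$ gives a different pair $\{\lambda+u,\,2z-\lambda-u\}\subset B_u$. Hence

$$\int_{\mathbb R}\#B_u\,du=2\,\#\Lambda\,|A|,\qquad\int_{\mathbb R}e_{2z}(B_u)\,du\ge2\,\#\Lambda_z\,\Delta_z(A).$$

For large $R$, the function $u\mapsto\int e_{2z}(B_u)\,d\nu-\beta\,\#B_u$ therefore has positive integral. Take $B=B_u$ at a point where it is positive. $\square$

We now prepare the construction. For an integer $N\ge1$, let $X=\{0,1,\dots,N\}$, and let $(b_x)_{x\in X}$ be the standard basis of $\mathbb R^X$. For $t\in\{0,\dots,2N\}$ put

$$K_t=\operatorname{span}\{b_x-b_y:\ x,y\in X,\ x+y=t\}.$$

This is the kernel of the linear map $F_t$ that sums a vector over each fiber of $x\mapsto|2x-t|$. Below, $\omega$ is a probability distribution on $\{0,\dots,2N\}$, and $\mathbb E$ denotes expectation with $t$ distributed according to $\omega$.

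**Lemma 3.** *Let $0<\alpha\le1$, and assume that every subspace $W\subset\mathbb R^X$ satisfies*

$$\mathbb E\dim(W\cap K_t)\le(1-\alpha)\dim W.\tag{6}$$

*Draw $t^i_j$, $1\le i\le m$, $1\le j\le d$, independently from $\omega$. Then the cores $z^i=t^i/(2N)$ fail to be universal with probability at most $(N+1)^d\exp(-m\alpha^d)$.*

*Proof.* Condition (6) says that $\mathbb E\dim F_tW\ge\alpha\dim W$. This is a dimension condition of Brascamp–Lieb type [9], and we first check that it passes to tensor products.

Let $U$ have a basis $u_1,\dots,u_r$, and let $W\subset\mathbb R^X\otimes U$ be a subspace. Let $W_l\subset\mathbb R^X$ consist of the coefficients of $u_l$ in those elements of $W$ that involve only $u_1,\dots,u_l$. Then

$$\dim W=\sum_l\dim W_l,\qquad\dim(F_t\otimes\mathrm{id})W\ge\sum_l\dim F_tW_l.$$

So $\mathbb E\dim(F_t\otimes\mathrm{id})W\ge\alpha\dim W$. Put $F^i=F_{t^i_1}\otimes\dots\otimes F_{t^i_d}$. Treating one coordinate at a time gives $\mathbb E\dim F^iW\ge\alpha^d\dim W$ for every fixed subspace $W\subset\mathbb R^{X^d}$. Conditioning successively on the earlier cores, we obtain

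$$\mathbb E\dim\bigcap_{i=1}^m\ker F^i\le(1-\alpha^d)^m(N+1)^d.$$

By Markov's inequality, it remains to show that the cores are universal whenever this intersection is zero.

In that case, by duality, every function on $X^d$ is a sum $v_1+\dots+v_m$, where $v_i(k)$ depends only on $(|2k_j-t^i_j|)_j$. Extend each $v_i$ to $\mathbb Z^d$, keeping this property. Let $\varphi_1,\dots,\varphi_d$ be even continuous functions vanishing outside $(-1,1)$, and put

$$Sv(x)=\sum_{k\in\mathbb Z^d}v(k)\prod_{j=1}^d\varphi_j(Nx_j-k_j).$$

For $x\in I^d$, only $k\in X^d$ contribute. Moreover, $Sv_i$ is invariant under each reflection $x_j\mapsto2z^i_j-x_j$, so its restriction to $I^d$ lies in $V_{z^i}$. Applying this to the indicator of a point $k\in X^d$ gives

$$\prod_{j=1}^d\varphi_j(Nx_j-k_j)\in\sum_{i=1}^mV_{z^i}.\tag{7}$$

The functions $\varphi(Nx-k)$, with $k\in X$ and $\varphi$ as above, span $C(I)$. Indeed, given $f\in C(I)$, first subtract a hat function centered at $1$ to make $f(1)=0$. Next suppose that $f$ vanishes on $[(k+1)/N,1]$, where $0\le k<N$. Subtract $\varphi(Nx-k)$, where $\varphi(u)=f((k+|u|)/N)$ for $|u|\le1$. The difference vanishes on $[k/N,1]$, and we continue down to $k=0$. Hence the products (7) span a dense subspace of $C(I^d)$, and Lemma 1 applies. $\square$

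Condition (6) concerns subspaces, whereas (4) concerns sets. The two can disagree: for a single $t$ we always have $e_t(B)\le\#B/2$, but $\dim(W\cap K_t)=\dim W$ for $W=K_t$. The next lemma shows that the gap closes when $\omega$ is spread out.

**Lemma 4.** *Assume that $\omega(t)\le M/N$ for all $t$, and that $\mathbb E\,e_t(B)\le\beta\,\#B$ for all $B\subset X$. Then every subspace $W\subset\mathbb R^X$ satisfies*

$$\mathbb E\dim(W\cap K_t)\le\big(\beta+(M^2/N)^{1/3}\big)\dim W.\tag{8}$$

*Proof.* Let $r=\dim W\ge1$. We prove one estimate suited to small $r$ and one suited to large $r$.

Let $A_+$ be the set of the largest points of the supports of nonzero vectors in $W$, and let $A_-$ be the set of the smallest points. By Gaussian elimination, each has exactly $r$ elements. The same count holds for any subspace. The support of a vector in $K_t$ is symmetric under $x\mapsto t-x$, so

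$$\dim(W\cap K_t)\le\#\{y\in A_+:\ t-y\in A_-\}.$$

The right side sums to at most $r^2$ over $t$. Hence

$$\mathbb E\dim(W\cap K_t)\le Mr^2/N.\tag{9}$$

For the second estimate, fix $\beta'>\beta$. We find weights $a_x>0$ such that

$$\sum_{y\in X,\ y\ne x}\omega(x+y)\frac{a_x}{a_x+a_y}\le\beta'\qquad(x\in X).\tag{10}$$

As in Zermelo's method for paired comparisons [10], consider

$$\Phi(h)=\sum_{x<y}\omega(x+y)\log(e^{h_x}+e^{h_y})-\beta'\sum_xh_x,\qquad h\in(-\infty,0]^X.$$

Put $B_u=\{x:h_x<-u\}$. Since $\log(e^{h_x}+e^{h_y})\ge\max(h_x,h_y)$, we have

$$\Phi(h)\ge\int_0^\infty\big(\beta'\#B_u-\mathbb E\,e_t(B_u)\big)\,du\ge(\beta'-\beta)\sum_x|h_x|.$$

Thus $\Phi$ attains its minimum. Each $h_x$ is free to decrease, so $\partial\Phi/\partial h_x\le0$ at the minimum. This is (10) with $a_x=e^{h_x}$.

Let $D=\operatorname{diag}(\sqrt{a_x})$, and let $P$ and $Q_t$ be the orthogonal projections onto $DW$ and $DK_t$. Computing the trace in an orthonormal basis of $DW$ that extends one of $DW\cap DK_t$ shows that

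$$\dim(W\cap K_t)\le\operatorname{tr}(PQ_t).\tag{11}$$

The vectors $(\sqrt{a_x}\,b_x-\sqrt{a_y}\,b_y)/\sqrt{a_x+a_y}$ with $x<y$ and $x+y=t$ form an orthonormal basis of $DK_t$. So the diagonal entries of $Q=\mathbb EQ_t$ are the sums in (10), and $|Q_{xy}|\le\omega(x+y)/2$ for $x\ne y$. It follows that

$$\sum_{x\ne y}Q_{xy}^2\le\frac{N+1}4\cdot\frac MN\le M.$$

The diagonal of $P$ is nonnegative with sum $r$, and $\sum_{x,y}P_{xy}^2=r$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(PQ)\le\beta'r+\sqrt{Mr}$. Letting $\beta'\downarrow\beta$, we obtain

$$\mathbb E\dim(W\cap K_t)\le\beta r+\sqrt{Mr}.\tag{12}$$

Now (8) follows from (9), (12), and

$$\min\{Mr/N,\ \sqrt{M/r}\}\le(Mr/N)^{1/3}(M/r)^{1/3}=(M^2/N)^{1/3}.\qquad\square$$

A nearly optimal measure in (4) may have atoms, so we must spread it out. Smoothing at one scale gives control only for sets much larger or much smaller than that scale. We therefore mix many scales.

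**Lemma 5.** *Let $0<\delta<1/2$ and $n\ge2$. Put $\ell=1-2\delta$, $q=\lceil4/\ell\rceil$, $M=q^{n+1}$, and $N=n^3M^2$. There is a distribution $\omega$ on the integers in $[2N\delta,\,2N(1-\delta)]$ such that $\omega(t)\le M/N$ for all $t$ and*

$$\mathbb E\,e_t(B)\le\big(\rho(\delta)+4/n\big)\#B\qquad(B\subset X).\tag{13}$$

*Proof.* Write $\rho=\rho(\delta)$. Choose $\nu$ such that $\int\Delta_z(A)\,d\nu\le(\rho+1/n)|A|$ for all Borel $A\subset I$. Fix $\varepsilon\in\{q^{-1},\dots,q^{-n}\}$. Take independent random variables $\zeta$ with law $\nu$, $Y$ uniform on $[\frac12-\frac\ell4,\frac12+\frac\ell4]$, and $U$ uniform on $[0,1)$. Define

$$T(x)=(1-\varepsilon)x+\varepsilon Y,\qquad z=T(\zeta),\qquad t=\lfloor2Nz+U\rfloor.$$

Let $\omega_\varepsilon$ be the law of $t$, and write $\mathbb E_\varepsilon$ for the corresponding expectation.

We have $z\in[\delta+\varepsilon\ell/4,\,1-\delta-\varepsilon\ell/4]$ and $N\varepsilon\ell\ge N/M\ge2$. Hence $t/(2N)\in[\delta,1-\delta]$. Given $z$, the probability that $t=k$ is $(1-|2Nz-k|)_+$. Given $\zeta$, the variable $2Nz$ is uniform on an interval of length $N\varepsilon\ell$. Therefore

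$$\omega_\varepsilon(k)\le\frac1{N\varepsilon\ell}\le\frac MN.\tag{14}$$

Let $B\subset X$ be nonempty, and put $A=N^{-1}(B+[-\frac12,\frac12])$, so that $|A|=\#B/N$. Then

$$2N\Delta_z(A)=\sum_{x,y\in B}(1-|2Nz-x-y|)_+\ge2\,\mathbb E_\varepsilon[e_t(B)\mid z].$$

The set $A'=A\cap T(I)$ satisfies $|A\setminus A'|\le\varepsilon+1/N\le2\varepsilon$. Thus

$$\Delta_z(A)\le\Delta_z(A')+2\varepsilon=(1-\varepsilon)\Delta_\zeta(T^{-1}A')+2\varepsilon.$$

Since $T^{-1}A'\subset I$, averaging first over $\zeta$ and then over $Y$ yields

$$\mathbb E_\varepsilon e_t(B)\le(\rho+1/n)\#B+2\varepsilon N.$$

By (14), we also have $\mathbb E_\varepsilon e_t(B)\le(\#B)^2/(2N\varepsilon\ell)$, and always $e_t(B)\le\#B/2$. With $v=\varepsilon N/\#B$, these three bounds give

$$\frac{\mathbb E_\varepsilon e_t(B)}{\#B}\le\rho+\frac1n+\min\Big\{2v,\ \frac1{2\ell v},\ \frac12\Big\}.\tag{15}$$

As $\varepsilon$ varies, $v$ runs through a geometric progression of ratio $q\ge4/\ell$. The minima in (15) sum to at most $1$ over the terms with $v\le1/4$, and to at most $1$ over those with $v\ge1/\ell$. At most one term lies strictly between these values, and it contributes at most $1/2$. Hence the average $\omega$ of the $n$ laws $\omega_\varepsilon$ satisfies (13). $\square$

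We can now prove the main result.

**Theorem 6.** *Let $p>0$, let $s\ge0$ be even, and let $\sigma$ be continuous and nonpolynomial. There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\delta<1/2$,*

$$\gamma(\delta)^d\le\kappa(d,\delta)\le C\,d^2\log\Big(\frac2{1-2\delta}\Big)\,\gamma(\delta)^d.\tag{16}$$

*In particular, $\kappa(d,\delta)^{1/d}\to\gamma(\delta)$ as $d\to\infty$.*

*Proof.* Write $\rho=\rho(\delta)$ and $\gamma=\gamma(\delta)$. Let $z^1,\dots,z^m\in[\delta,1-\delta]^d$ form a universal set, and let $\beta<\rho$. We choose $B_1,\dots,B_d$ in turn. At step $j$, put

$$c_i=\prod_{l<j}\Big(1-\frac{e_{2z^i_l}(B_l)}{\#B_l}\Big)>0.$$

Apply Lemma 2 to the measure that places mass $c_i/\sum_kc_k$ at $z^i_j$, and call the resulting set $B_j$. This step multiplies $\sum_ic_i$ by at most $1-\beta$. So (5) gives $m(1-\beta)^d\ge1$. Letting $\beta\uparrow\rho$ proves the lower bound.

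For the upper bound, apply Lemma 5 with $n=20d$. Since $(M^2/N)^{1/3}=1/n$, Lemma 4 gives (6) with

$$\alpha=1-\rho-\frac5n\ge(1-\rho)\Big(1-\frac1{2d}\Big),$$

where we used $\rho\le1/2$. Hence $\alpha^d\ge\gamma^{-d}/2$. By Lemma 3, a universal set of at most $m$ cores in $[\delta,1-\delta]^d$ exists as soon as $m>2\gamma^d\,d\log(N+1)$. Finally, $q\le5/\ell$ gives $\log(N+1)\le Cd\log(2/\ell)$. $\square$

**Theorem 7.** *For all integers $k,L\ge2$,*

$$\gamma\Big(\frac{k-1}{2k}\Big)=\frac{2k}{k+1},\qquad\gamma(2^{-L})=\frac{2L}{2L-1}.\tag{17}$$

*Moreover, $1<\gamma(\delta)<2$ for all $\delta\in(0,1/2)$.*

*Proof.* Since $\Delta_z(I)=\min(z,1-z)$, we always have $\rho(\delta)\ge\delta$.

Let $\delta=(k-1)/(2k)$. In the coordinate $c=x-\frac12$, the reflections at $\delta$ and $1-\delta$ are $c\mapsto\mp1/k-c$. Apply them alternately, starting with either one, to obtain points $c_0,c_1,\dots,c_k$. Then $|(-1)^kc_k-c_0|=1$. So almost every point of a set $A\subset I$ leaves $A$ within $k$ steps.

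The points whose first exit occurs at a given step, with center $z$, are carried isometrically into $A\setminus(2z-A)$. This set has measure $|A|-2\Delta_z(A)$. Adding over all steps and over both starting reflections gives

$$2|A|\le k\big(2|A|-2\Delta_\delta(A)-2\Delta_{1-\delta}(A)\big).$$

Thus equal masses at $\delta$ and $1-\delta$ show that $\rho(\delta)\le(k-1)/(2k)=\delta$. This proves the first formula.

Next let $\delta=2^{-L}$. For $A\subset I$ we have $2\Delta_z(A)\le|A\cap[0,2z]|$ and $\Delta_z(A)\le|A\cap[z,2z]|$. Hence

$$2\Delta_\delta(A)+\sum_{i=2}^{L-1}\Delta_{2^{-i}}(A)\le|A\cap[0,\tfrac12]|.$$

Add the mirror image of this inequality under $x\mapsto1-x$. The coefficients on the left then total $2L$, and the right side becomes $|A|$. So $\rho(\delta)\le1/(2L)$.

For the reverse inequality, put $g(u)=\max\{0,\min(u,1-u)\}$, so that $\Delta_z([0,a])/a=g(z/a)$. We claim that

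$$2g(z)+\sum_{j=1}^{L-1}\big(g(2^jz)+g(2^j(1-z))\big)=1\qquad(\delta\le z\le1-\delta).\tag{18}$$

By symmetry we may take $z\in[2^{-i-1},2^{-i}]$ with $1\le i\le L-1$. The left side is then $2z+(2^i-2)z+(1-2^iz)=1$.

Integrate (18) against any $\nu$. The result is a sum of $2L$ ratios of the form in (4), for the sets $[0,2^{-j}]$, the sets $[1-2^{-j},1]$, and $I$ taken twice. One of these ratios is at least $1/(2L)$, which proves the second formula.

The last assertion follows from $\rho(\delta)\ge\delta$, the first formula, and monotonicity. $\square$

**Corollary 8.** *Under the assumptions of Theorem 6, let $0<\delta_d\le1/4$ for $d\ge2$. Then $\kappa(d,\delta_d)$ is bounded by a polynomial in $d$ if and only if, for some $c>0$ and all $d\ge2$,*

$$\delta_d\le\exp(-c\,d/\log d).$$

*Proof.* By (17) and monotonicity, $\log\gamma(\delta)$ lies between two positive constant multiples of $1/\log(1/\delta)$ for $\delta\le1/4$. The logarithmic factor in (16) is bounded in this range. $\square$

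Cores are often taken from sample points instead of being optimized. The same method treats uniformly distributed, quantized samples.

**Theorem 9.** *Under the assumptions of Theorem 6, let $N\ge d$. Draw $m$ cores independently and uniformly from $\{0,\frac1{2N},\frac2{2N},\dots,1\}^d$. The probability $\Pi$ that they form a universal set satisfies*

$$1-(N+1)^d\exp\Big(-\frac56\Big(\frac34\Big)^dm\Big)\le\Pi\le\frac65\Big(\frac34\Big)^dm.\tag{19}$$

*Proof.* Here $\omega$ is uniform on $\{0,\dots,2N\}$. Use (11) with all $a_x=1$, and let $J$ be the all-ones matrix. Then

$$\mathbb EQ_t=\frac1{4N+2}\sum_{x<y}(b_x-b_y)(b_x-b_y)^{\mathsf T}=\frac{(N+1)\,\mathrm{id}-J}{4N+2}.$$

This matrix has norm $(N+1)/(4N+2)$. So (6) holds with $\alpha=\frac34\big(1-\frac1{6N+3}\big)$, and $\alpha^d\ge\frac56(3/4)^d$. Lemma 3 gives the lower bound.

For the upper bound, take every $B_j=X/N$ in (5). Since $\sum_te_t(X)=N(N+1)/2$, each factor has expectation

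$$1-\frac N{4N+2}=\frac34\Big(1+\frac1{6N+3}\Big).$$

The left side of (5) therefore has expectation at most $e^{1/6}(3/4)^dm\le\frac65(3/4)^dm$. Markov's inequality finishes the proof. $\square$

**Remark 10.** The margins $\delta=1/8$, $1/4$, and $1/3$ require $(6/5)^d$, $(4/3)^d$, and $(3/2)^d$ cores, respectively, up to a factor $O(d^2)$. By Theorem 9 with $N=d$, random grid cores spread over the whole cube have the same growth rate as the best cores in $[1/4,3/4]^d$.

**Remark 11.** Both the parity of $s$ and the margin matter. For odd $s$, the proof of Lemma 1 applies with $u_j=\operatorname{sign}(x_j-z_j)|x_j-z_j|^p$. These functions separate points, so any single core is universal. For even $s$, a single core at a vertex of the cube is universal. The exponential cost thus comes from interior cores with even $s$, and it does not depend on $p$ or $\sigma$.

## 3. Conclusions

For even $s$ and a continuous nonpolynomial activation, the neural network with two weights needs $\gamma(\delta)^d$ distinct cores on $[0,1]^d$, up to a polynomial factor, when the cores keep a fixed margin $\delta\in(0,1/2)$ from the boundary. For margins at most $1/4$, polynomially many cores suffice exactly when the margin is at most $\exp(-cd/\log d)$ for some $c>0$.

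We have a closed form for $\gamma$ only at the margins in (17); elsewhere it is given by (4) and bounded by monotonicity. The true polynomial factor in (16) is not determined, and Theorem 9 is proved only for cores on a grid. It would also be of interest to estimate how many neurons a given accuracy requires when the set of cores is nearly minimal.
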